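# Recognizing reducts of fuzzy contexts: Formal concept analysis vs. rough set theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many values of the multiplication and implication of an $N$-element residuated lattice must be read, in the worst case, to recognize a reduct of a fuzzy context with at most $n$ objects and $n$ properties. For $n\ge2$ and $N\ge70$, the answer is $\Theta(\min\{n^3,N^2\})$ in formal concept analysis and $\Theta(\min\{n^2N,N^2\})$ in rough set theory. Over the ideal lattices of finite-dimensional commutative $\mathbb Q$-algebras, reducts of finite contexts in formal concept analysis are recognizable in polynomial time, while recognizing non-reducts in rough set theory is equivalent to Hilbert's tenth problem over $\mathbb Q$. We also construct a continuous t-norm, with polynomial-time operations on the rationals, over which reducts in rough set theory are undecidable, and a countable context over the frame of open subsets of $\mathbb R$ whose reducts in rough set theory form a non-Borel set.

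## 1. Introduction

Let $L$ be a complete residuated lattice. An $L$-context $(X,Y,\varphi)$ records the degree $\varphi(x,y)\in L$ to which an object $x$ has a property $y$. It carries one concept lattice in formal concept analysis (FCA) and another in rough set theory (RST) [8]. A subcontext is a *reduct*, in either theory, if the canonical comparison maps between its concept lattice and the original one are isomorphisms. This definition is due to Shen–Tao–Zhang [13] in FCA and to Chen–Liu–Shen–Tang [3] in RST.

The main theorem of [3] says that negation converts one kind of reduct into the other exactly when $L$ satisfies the law of double negation. The same paper gives two parallel algorithms for recognizing reducts. Both take the operations of $L$ as input, and both use $O(|L|^n n^2)$ steps on an $n\times n$ context. We ask how far these algorithms can be improved. The next example suggests that the answer differs between the two theories.

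**Example 1.1.** Consider one object that has two properties, to the degrees $\frac12$ and $1$. By Proposition 4.1 below, the second property can be removed in RST if, and only if, $v\mapsto\frac12*v$ is injective. This holds for the product t-norm. It fails for the ordinal sum with a single product summand on $[0,\frac34]$. Yet in the two cases the entries generate isomorphic subalgebras, consisting of $0$, $1$ and the powers of $\frac12$.

So reducts in RST depend on truth values that cannot be computed from the data. One remedy is to examine all truth values. Bělohlávek–Konečný [2] express the RST concept lattice as an FCA concept lattice by replacing each property $y$ with the family $\varphi(-,y)\to d$ $(d\in L)$. The reduction methods of Cornejo–Medina–Ramírez-Poussa [4], Antoni et al. [1] and Lobo–López-Marchante–Medina [9], which extend the crisp method of [5], also work with concepts generated by one property and one truth value. Our general upper bounds use the same idea. To our knowledge, no lower bound was known to show that this search through $L$ is necessary.

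We prove three kinds of results.

- For finite $L$, we find the optimal worst-case number of evaluations of $*$ and $\to$ in both theories, up to a constant factor (Theorem 5.1). The lower bounds hold for chains and for randomized algorithms. For $2\times2$ contexts the number is bounded in FCA and of order $|L|$ in RST.
- Let $K$ be a finite field, $\mathbb Q$ or $\mathbb F_q(t)$. For finite contexts over ideal lattices of finite-dimensional commutative $K$-algebras, recognition in FCA takes polynomial time. Recognizing non-reducts in RST is equivalent to solving polynomial equations over $K$, already for one object and two properties (Theorem 5.3).
- Two standard families of truth values also separate the theories. For a suitable continuous t-norm, recognition is polynomial in FCA and undecidable in RST (Theorem 6.1). Over the open sets of a Polish space, the FCA reducts of a countable context always form a Borel set, while the RST reducts always do so precisely when the space is countable (Theorem 6.3).

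Section 2 fixes the model of computation and constructs the chains behind the finite lower bounds. Sections 3 and 4 treat FCA and RST, Section 5 compares them, and Section 6 contains the last two examples.

## 2. $L$-contexts, reducts and perturbed chains

Throughout, $L=(L,*)$ is a complete lattice with a commutative monoid structure whose unit is the top element $1$ and which distributes over all suprema. The implication is defined by $a*b\le c\iff a\le b\to c$. The *law of double negation* is the identity $(a\to0)\to0=a$.

An $L$-context $(X,Y,\varphi)$, where $\varphi\colon X\times Y\to L$, induces the maps
$$\varphi^\uparrow(\mu)(y)=\bigwedge_{x}\mu(x)\to\varphi(x,y),\qquad \varphi^\downarrow(\lambda)(x)=\bigwedge_y\lambda(y)\to\varphi(x,y),$$
$$\varphi^\exists(\mu)(y)=\bigvee_x\mu(x)*\varphi(x,y),\qquad \varphi^\forall(\lambda)(x)=\bigwedge_y\varphi(x,y)\to\lambda(y),$$
where $\mu\in L^X$ and $\lambda\in L^Y$. The first two form an antitone Galois connection, and $\varphi^\exists$ is left adjoint to $\varphi^\forall$.

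For $X'\subseteq X$ and $Y'\subseteq Y$, let $\varphi_{X',Y'}$ be the restriction of $\varphi$. *Reducibility* is defined by the following inclusions of images [3, Definitions 3.4 and 4.6].

| | $X\setminus X'$ is reducible | $Y\setminus Y'$ is reducible |
|---|---|---|
| FCA | $\operatorname{im}\varphi^\uparrow\subseteq\operatorname{im}(\varphi_{X',Y})^\uparrow$ | $\operatorname{im}\varphi^\downarrow\subseteq\operatorname{im}(\varphi_{X,Y'})^\downarrow$ |
| RST | $\operatorname{im}\varphi^\exists\subseteq\operatorname{im}(\varphi_{X',Y})^\exists$ | $\operatorname{im}\varphi^\forall\subseteq\operatorname{im}(\varphi_{X,Y'})^\forall$ |

**Theorem 2.1.** (See [3, Theorems 3.6 and 4.9, Proposition 4.8].) *In either theory, $(X',Y',\varphi_{X',Y'})$ is a reduct if, and only if, $X\setminus X'$ and $Y\setminus Y'$ are reducible. Moreover, $Y\setminus Y'$ is reducible in RST if, and only if, $\varphi^\forall\varphi^\exists=(\varphi_{X,Y'})^\forall(\varphi_{X,Y'})^\exists$.*

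The reader may take the first statement as the definition of a reduct. No minimality is required. We usually call the pair $(X',Y')$ itself a reduct.

**Definition 2.2.** Suppose that an algorithm is given the underlying lattice of an $N$-element residuated lattice $L$, an $L$-context with $|X|,|Y|\le n$, and a pair $(X',Y')$. A *query* returns $s*t$ or $s\to t$ for chosen $s,t\in L$, and all other computation is free. We denote by $Q_{\rm FCA}(n,N)$ and $Q_{\rm RST}(n,N)$ the least worst-case number of queries with which a randomized algorithm decides whether $(X',Y')$ is a reduct, with error probability at most $\frac13$ on every input.

Let $N\ge70$ and $\ell=\lfloor(N-6)/4\rfloor$, so that $\ell\ge16$. We name the elements of the $N$-element chain
$$1>a_0>\dots>a_\ell>b_0>\dots>b_\ell>e>c_0>\dots>c_{N-2\ell-6}>0 .$$
Note that larger indices denote smaller elements, and that $N-2\ell-6\ge2\ell$.

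**Lemma 2.3.** *Let $f\colon\{0,\dots,\ell\}^2\to\{0,\dots,2\ell\}$ be non-decreasing in each variable. Define a commutative operation with unit $1$ by*
$$a_i*a_{i'}=e,\qquad a_i*b_j=c_{f(i,j)},$$
*all remaining products of two elements below $1$ being $0$. This makes the chain a complete residuated lattice.*

*Proof.* The operation is monotone and $0$ is absorbing, so it preserves all suprema of the finite chain. A product of two elements below $1$ is at most $e$. Hence a product of three such elements is $0$ under either bracketing, which gives associativity. ∎

Let $L_0$ be the residuated lattice obtained from $f(i,j)=i+j$. For $P=(p,q)$ with $2\le p,q\le\ell$, let $L_P$ be obtained from the non-decreasing function
$$f_P(i,j)=\begin{cases}\min\{i+j,\ p+q-2\}&\text{if } i\le p\text{ and } j\le q,\\ i+j&\text{else.}\end{cases}$$
Up to commutativity, $L_P$ differs from $L_0$ in exactly three products, each of which is raised:
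$$a_p*b_q=a_{p-1}*b_q=a_p*b_{q-1}=c_{p+q-2}\quad\text{in } L_P.\tag{2.1}$$

The next lemma is an instance of the block sensitivity argument of Nisan [10].

**Lemma 2.4.** *Suppose that, for a fixed context, $(X',Y')$ is a reduct over $L_0$ but is not a reduct over $L_P$ for any $P$ in a set $\mathcal P$. Then every algorithm as in Definition 2.2 needs at least $|\mathcal P|/12$ queries.*

*Proof.* We first show that each query distinguishes $L_0$ from at most four of the $L_P$. For products this follows from (2.1).

If $s\to t$ differs in $L_0$ and $L_P$, then for some $v$ the inequality $s*v\le t$ holds in $L_0$ and fails in $L_P$. By (2.1),
$$s\in\{a_{p-1},a_p,b_{q-1},b_q\}\quad\text{and}\quad t\in\{c_{p+q-1},c_{p+q}\}.$$
So $t$ leaves at most two choices for $p+q$, and $s$ leaves at most two choices for one of $p$ and $q$.

For $P\in\mathcal P$, the acceptance probabilities over $L_0$ and $L_P$ differ by at least $\frac13$. With the same random choices, the two runs coincide until a distinguishing query is made. Thus the run over $L_0$ makes such a query with probability at least $\frac13$. If the algorithm makes at most $Q$ queries, summing over $P$ gives $|\mathcal P|/3\le4Q$. ∎

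## 3. Recognizing reducts in formal concept analysis

In FCA, a test on the entries of the context suffices. For $y,z\in Y$, put
$$\alpha(y,z)=\bigwedge_{w\in X}\varphi(w,y)\to\varphi(w,z).$$

**Proposition 3.1.** *$Y\setminus Y'$ is reducible in FCA if, and only if,*
$$\bigwedge_{z\in Y'}\big(\alpha(y,z)\to\varphi(x,z)\big)\le\varphi(x,y)\tag{3.1}$$
*for all $x\in X$ and $y\in Y$. The inequality is automatic for $y\in Y'$. Reducibility of $X\setminus X'$ is the same condition for the transposed context.*

*Proof.* The image of $\varphi^\downarrow$ is generated by the columns $\varphi(-,y)$ under infima and the maps $a\to(-)$. The image of $(\varphi_{X,Y'})^\downarrow$ is closed under these operations, and it consists of the fixed points of the closure operator $(\varphi_{X,Y'})^\downarrow(\varphi_{X,Y'})^\uparrow$. So $Y\setminus Y'$ is reducible exactly when every column is such a fixed point. The left side of (3.1) is the value at $x$ of the closure of $\varphi(-,y)$.

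For $y\in Y'$, the term $z=y$ gives the inequality. Transposition interchanges $\varphi^\uparrow$ and $\varphi^\downarrow$, which proves the last statement. ∎

This test uses $O(n^3)$ operations over every $L$. We now construct contexts in which each of cubically many implications can change the answer.

**Proposition 3.2.** *Let $h\ge1$ and $16h^3\le\ell$. There are a context with $h^2$ objects and $2h^2$ properties and a set $Y'$ such that $(X,Y')$ is a reduct in FCA over $L_0$, but fails to be one over $h^6$ of the lattices $L_P$.*

*Proof.* Let $X$, $Y'$ and $Y''$ be three copies of $\{0,\dots,h-1\}^2$, and let $Y=Y'\sqcup Y''$. Put $g=2h$ and $B=8h^3$. For $x\in X$, $z\in Y'$ and $y\in Y''$, define
$$r_x=2(x_1+gx_2),\qquad s_z=2(z_1+g^2z_2),\qquad t_y=2(gy_1+g^2y_2),$$
$$i(y,z)=B+s_z-t_y,\qquad j(x,y)=2+r_x+t_y.$$
The numbers $r_x,s_z,t_y$ are even and lie in $[0,B-2]$. Hence $i(y,z)$ and $j(x,y)$ are even and lie in $[2,\ell-2]$. Their sum $m(x,z)=B+2+r_x+s_z$ does not depend on $y$.

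Let $\delta(x,z)$ be $0$ if $x$ and $z$ are copies of the same pair, and $1$ otherwise. Define
$$\varphi(x,y)=b_{j(x,y)},\qquad \varphi(x,z)=c_{m(x,z)-\delta(x,z)} .$$

*Over $L_0$.* We have $\varphi(w,y)\to\varphi(w,z)=a_{i(y,z)-\delta(w,z)}$, so $\alpha(y,z)=a_{i(y,z)}$. Then
$$\alpha(y,z)\to\varphi(x,z)=b_{j(x,y)-\delta(x,z)}.$$
The infimum over $z\in Y'$ is $\varphi(x,y)$, so (3.1) holds.

*Over $L_P$.* Fix $(w,y,z)\in X\times Y''\times Y'$ and let $P=(p,q)=(i(y,z),j(w,y))$. In $L_P$,
$$a_p*\varphi(w,y)=c_{m(w,z)-2}>\varphi(w,z),$$
so $\alpha(y,z)\le a_{p+1}$. Raising products can only lower implications, so $\alpha(y,z')\le a_{i(y,z')}$ for every $z'\in Y'\setminus\{z\}$.

Let $x\in X$ be the copy of $z$, and put $v=b_{j(x,y)-1}$. Neither $p+1$ nor any $i(y,z')$ with $z'\ne z$ belongs to $\{p-1,p\}$. Thus
$$a_{p+1}*v=c_{m(x,z)}=\varphi(x,z),\qquad a_{i(y,z')}*v=c_{m(x,z')-1}=\varphi(x,z').$$
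Hence the left side of (3.1) is at least $v$. Since $v>\varphi(x,y)$, the inequality fails.

*Counting.* Suppose that two triples $(w,y,z)$ give the same $P$. The differences of their parameters then satisfy $\Delta s=\Delta t=-\Delta r$. After division by $2$, each difference has a three-digit expansion in base $g$ with digits of absolute value less than $h$, and such expansions are unique. The coefficient of $g^2$ vanishes for $\Delta r$, that of $g$ vanishes for $\Delta s$, and that of $1$ vanishes for $\Delta t$. So all three differences are zero and the triples coincide. We obtain $h^6$ distinct pairs $P$. ∎

## 4. Recognizing reducts in rough set theory

For $w,x\in X$, $y,z\in Y$ and $d\in L$, put
$$\beta(w,x)=\bigwedge_{z\in Y}\varphi(w,z)\to\varphi(x,z),\qquad \gamma_d(y,z)=\bigvee_{w\in X}(\varphi(w,y)\to d)*\varphi(w,z).$$
We say that $Y'$ *passes the test at* $d$ if
$$\bigwedge_{z\in Y'}\big(\varphi(x,z)\to\gamma_d(y,z)\big)\le\varphi(x,y)\to d\tag{4.1}$$
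for all $x\in X$ and $y\in Y$. This is automatic for $y\in Y'$, since $\gamma_d(y,y)\le d$.

**Proposition 4.1.** *$X\setminus X'$ is reducible in RST if, and only if,*
$$\varphi(x,y)\le\bigvee_{w\in X'}\beta(w,x)*\varphi(w,y)\quad\text{for all }x\in X,\ y\in Y.\tag{4.2}$$
*For every meet-dense subset $D\subseteq L$, the following statements are equivalent:*

*(i) $Y\setminus Y'$ is reducible in RST.*

*(ii) $Y'$ passes the test at every $d\in D$.*

*(iii) Whenever $\varphi^\exists(\mu)$ and $\varphi^\exists(\mu')$ agree on $Y'$, they agree on $Y$.*

*If $L$ satisfies the law of double negation, the test at $0$ alone suffices in (ii).*

*Proof.* The image of $\varphi^\exists$ is generated by the rows $\varphi(x,-)$ under suprema and the maps $a*(-)$. The image of $(\varphi_{X',Y})^\exists$ is closed under these operations. The right side of (4.2) is obtained by applying the interior operator $(\varphi_{X',Y})^\exists(\varphi_{X',Y})^\forall$ to $\varphi(x,-)$. This proves the first statement.

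(i)$\iff$(ii): The image of $\varphi^\forall$ is generated under infima by the maps $\varphi(-,y)\to d$ with $y\in Y$ and $d\in D$. Inequality (4.1) says that these generators are fixed by $(\varphi_{X,Y'})^\forall(\varphi_{X,Y'})^\exists$.

(i)$\iff$(iii): Statement (iii) says that $\varphi^\exists$ and $(\varphi_{X,Y'})^\exists$ identify the same pairs. A left adjoint identifies the same pairs as its closure operator. A closure operator is determined by these pairs, because it sends each element to the largest member of its class. Now apply Theorem 2.1.

Finally, double negation gives
$$\varphi(-,y)\to d=(d\to0)\to(\varphi(-,y)\to0),$$
and the image of $(\varphi_{X,Y'})^\forall$ is closed under the maps $a\to(-)$. ∎

Double negation is not the only hypothesis under which few test values suffice. The threshold polynomials below play the same role as in Berkowitz's treatment of slice functions (see [15]).

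**Proposition 4.2.** *Let $L$ be a frame, with $*=\wedge$. Let $t_1,\dots,t_M$ be the entries of a finite $L$-context, listed with repetitions, and put*
$$\sigma_k=\bigvee_{|I|=k}\ \bigwedge_{i\in I}t_i\qquad(1\le k\le M+1).$$
*If $Y'$ passes the test at every $\sigma_k$, then $Y\setminus Y'$ is reducible in RST. Hence $O(n^5)$ operations recognize reducts in RST over every frame.*

*Proof.* Suppose that (4.1) fails for $d,x,y$, and let $v$ be its left side. Choose a prime filter $F$ containing $v\wedge\varphi(x,y)$ but not $d$. Let $k$ be the number of entries in $F$, and let $b$ be their meet. Then $b\in F$ and $\sigma:=\sigma_{k+1}\notin F$. Moreover, $b\wedge t\le\sigma$ for each entry $t\notin F$.

We claim that $b\wedge\varphi(x,z)\le\gamma_\sigma(y,z)$ for every $z\in Y'$.

- If $\varphi(x,z)\in F$, then $\gamma_d(y,z)\in F$. By primeness, some $w$ has $\varphi(w,z)\in F$ and $\varphi(w,y)\to d\in F$. Thus $\varphi(w,y)\notin F$, and so $b\le(\varphi(w,y)\to\sigma)\wedge\varphi(w,z)$.
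- If $\varphi(x,z)\notin F$, then $b\wedge\varphi(x,z)\le\sigma\wedge\varphi(x,z)\le(\varphi(x,y)\to\sigma)\wedge\varphi(x,z)$.

So $b$ lies below the left side of (4.1) at $\sigma$, whereas $b\wedge\varphi(x,y)=b\not\le\sigma$. The test at $\sigma$ therefore fails.

Adding the entries one at a time computes all $\sigma_k$ in $O(M^2)$ operations. Each test, as well as (4.2), takes $O(n^3)$ operations. ∎

For general chains there is no such shortcut.

**Proposition 4.3.** *Let $k\ge1$ and $12k^2\le\ell$. There is a context with $k$ objects and $k+1$ properties in which the removal of one specified property gives a reduct in RST over $L_0$, but fails to do so over at least $k^2\ell/2$ of the lattices $L_P$.*

*Proof.* Let $X=Y'=\{1,\dots,k\}$ and $Y=\{0\}\cup Y'$. Let $\delta(x,z)$ be $0$ if $z\in\{0,x\}$, and $1$ otherwise. Define
$$r_x=3(k+1)(x-1),\qquad i(x,z)=r_x+3z+\delta(x,z),\qquad \varphi(x,z)=a_{i(x,z)} .$$
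All indices $i(x,z)$ are less than $\ell$, and those of distinct cells differ by at least $2$. Also $r_x\le\ell/4-3$, and
$$i(x,0)=\min_{z\in Y'}\big(i(x,z)-3z\big).\tag{4.3}$$

*Over $L_0$.* There are four cases for $\mu\in L^X$, according to its largest value.

1. If it is $1$, then $\varphi^\exists(\mu)(z)=a_{m_z}$, where $m_z=\min\{i(x,z)\mid\mu(x)=1\}$.
2. If it is some $a_i$, then $\varphi^\exists(\mu)$ is constantly $e$.
3. If it is some $b_j$, then $\varphi^\exists(\mu)(z)=c_{m_z}$, where $m_z=\min\{i(x,z)+j'\mid\mu(x)=b_{j'}\}$.
4. Otherwise $\varphi^\exists(\mu)$ is constantly $0$.

The restriction of $\varphi^\exists(\mu)$ to $Y'$ shows which case occurs. In the first and third cases, (4.3) gives $m_0=\min_{z\in Y'}(m_z-3z)$. So this restriction always determines $\varphi^\exists(\mu)(0)$, and Proposition 4.1(iii) holds.

*Over $L_P$.* Fix $w\in X$, $z\in Y'$ and an integer $T$ with $\ell/2\le T\le\ell$. Let
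$$P=(p,q)=(i(w,z),\,T-r_w).$$
These choices give at least $k^2\ell/2$ distinct pairs $P$. Among the entries of $\varphi$, only $\varphi(w,z)$ occurs in (2.1).

Put $\mu(x)=b_{T-r_x}$ for all $x$. Let $\mu'$ agree with $\mu$, except that $\mu'(z)=b_{T-r_z-1}$ at the object $z$. Then
$$\varphi^\exists(\mu)(0)=c_T\ne c_{T-1}=\varphi^\exists(\mu')(0).$$
It remains to show that the two maps agree on $Y'$. Only the contribution of the object $z$ can change.

- At a property $z'\in Y'\setminus\{z\}$, that contribution rises to $c_{T+3z'}$, which the object $z'$ already contributes.
- At the property $z$, if $w\ne z$, it rises to $c_{T+3z-1}$. The object $w$ already contributes $a_p*b_q=c_{p+q-2}=c_{T+3z-1}$.
- At the property $z$, if $w=z$, it does not change, since $a_p*b_{q-1}=a_p*b_q$.

Hence Proposition 4.1(iii) fails over $L_P$. ∎

## 5. Recognizing reducts: Formal concept analysis vs. rough set theory

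We can now state our main result for finite lattices.

**Theorem 5.1.** *For all $n\ge2$ and $N\ge70$,*
$$Q_{\rm FCA}(n,N)=\Theta\big(\min\{n^3,N^2\}\big),\qquad Q_{\rm RST}(n,N)=\Theta\big(\min\{n^2N,N^2\}\big),$$
*with absolute constants. The upper bounds are attained by deterministic algorithms. The lower bounds hold even if $L$ is known to be a chain and $X'=X$.*

*Proof.* Reading the multiplication table takes $N^2$ queries and determines $L$. In FCA, Proposition 3.1 needs $O(n^3)$ queries. In RST, the at most $n^2N$ products $v*\varphi(x,y)$ determine the operator $(-)^\exists$ of every subcontext. They therefore determine its right adjoint, and hence the answer.

For the lower bound in FCA, take the largest $h$ with $2h^2\le n$ and $16h^3\le\ell$. Then $h\ge1$ and $h^6=\Omega(\min\{n^3,N^2\})$. Apply Proposition 3.2 and Lemma 2.4.

In RST, take the largest $k$ with $k+1\le n$ and $12k^2\le\ell$. Then $k\ge1$ and $k^2\ell=\Omega(\min\{n^2N,N^2\})$. Apply Proposition 4.3 and Lemma 2.4. ∎

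**Remark 5.2.** Let $N\ge\max\{n^2,70\}$, and count meets, joins and comparisons as well. Then the $O(n^3)$ test of Proposition 3.1 is optimal. In RST, Proposition 4.1 takes $O(n^3N)$ operations in general. It takes $O(n^2N)$ when just one property is removed, as in the experiments of [3, Example 7.4], and this is optimal by Proposition 4.3. Under the law of double negation, the factor $N$ disappears.

An algorithm might hope to avoid the search through $L$ by using the algebraic structure of the truth values. We test this on the original examples of Ward–Dilworth [14]. The ideals of a commutative ring $A$ form a complete residuated lattice $\operatorname{Id}(A)$, in which $I*J=IJ$ and $I\to J=(J:I)$.

Let $K$ be a finite field, $\mathbb Q$ or $\mathbb F_q(t)$, so that linear algebra over $K$ takes polynomial time. Write $\mathrm{H10}(K)$ for the problem of deciding whether a finite system of polynomial equations over $K$ has a solution in $K$. Algebras are given by structure constants, and ideals by $K$-bases.

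**Theorem 5.3.** *Let the input consist of a finite-dimensional commutative $K$-algebra $A$, a finite $\operatorname{Id}(A)$-context and a pair $(X',Y')$.*

1. *Whether $(X',Y')$ is a reduct in FCA is decidable in polynomial time.*
2. *Deciding that $(X',Y')$ is not a reduct in RST is equivalent to $\mathrm{H10}(K)$ under polynomial-time many-one reductions. This remains true for contexts with one object and two properties.*

*Proof.* (1) The test (3.1) consists of a bounded number of rounds of ideal quotients and intersections, which are computed by linear algebra.

(2) We first reduce to $\mathrm{H10}(K)$. Condition (4.2) is checked by linear algebra, so it suffices to express the failure of Proposition 4.1(iii) by equations.

Each ideal $\mu(x)$ or $\mu'(x)$ has $\dim A$ generators, whose coordinates we take as unknowns. Then $\varphi^\exists(\mu)(y)$ and $\varphi^\exists(\mu')(y)$ are the spans of polynomially many vectors that depend linearly on the unknowns. Equality of these spans for $y\in Y'$ is expressed with further unknown coefficients. By the symmetry between $\mu$ and $\mu'$, it remains to express
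$$\bigoplus_{y}\varphi^\exists(\mu')(y)\not\subseteq\bigoplus_y\varphi^\exists(\mu)(y).$$
This says that an unknown functional on $A^Y$ vanishes on the right side and equals $1$ at an unknown linear combination of the vectors spanning the left side. The resulting system has polynomial size.

Conversely, take a polynomial system over $K$. After introducing auxiliary unknowns, we may assume that it consists of equations $Q(\xi_1,\dots,\xi_k)=0$ of degree at most two. Let $U=K^{k+1}$, with coordinates indexed from $0$, and let $\varepsilon=(1,0,\dots,0)$. Consider the following bilinear forms in $(f,u)\in U\times U$:

- the forms $f_iu_0-f_0u_i$ for $1\le i\le k$;
- for each equation $Q=0$, a form whose value at $f=u=(1,\xi)$ is $Q(\xi)$.

Write these forms as $\langle f,T_ju\rangle$, where $T_1,\dots,T_s$ are endomorphisms of $U$. The system is solvable exactly when the forms have a common zero with $f_0=u_0=1$. By linear duality, this is equivalent to the existence of $u\in U$ with
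$$u_0=1\quad\text{and}\quad\varepsilon\notin\operatorname{span}\{T_1u,\dots,T_su\}.\tag{5.1}$$

Let $V$ and $W$ be two copies of $U\oplus K$, and put $E=\operatorname{Hom}_K(V,W)$. Define
$$A=K\oplus E\oplus V\oplus W,$$
with unit $1\in K$ and $gv=vg=g(v)$ for $g\in E$, $v\in V$. All other products among $E$, $V$ and $W$ are zero. Any product of three elements of $\mathfrak m=E\oplus V\oplus W$ vanishes. Hence $A$ is a commutative local algebra with maximal ideal $\mathfrak m$.

Define elements of $E$ by
$$\tau_j(u,\theta)=(T_ju,0),\quad \rho_1(u,\theta)=(0,u_0),\quad\rho_2(u,\theta)=(0,\theta),\quad\rho_3(u,\theta)=(\theta\varepsilon,0),$$
and ideals of $A$ by
$$\mathfrak a=\operatorname{span}\{\tau_1,\dots,\tau_s,\rho_1,\rho_2\}\oplus W,\qquad \mathfrak b=\operatorname{span}\{\tau_1,\dots,\tau_s,\rho_3\}\oplus W.$$
Take the one-object context with entries $\mathfrak a$ and $\mathfrak b$, and remove the second property. By Proposition 4.1, the result is not a reduct in RST exactly when there are ideals $I,I'$ with
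$$\mathfrak aI=\mathfrak aI'\quad\text{and}\quad\mathfrak bI\ne\mathfrak bI'.\tag{5.2}$$
Both ideals must be proper, since $\mathfrak{am}\subseteq W$ and $\mathfrak a\not\subseteq W$.

For a proper ideal $I$, let $S$ be its projection to $V$. Every subspace $S$ arises in this way, from $I=S\oplus W$. Put $TS=\operatorname{span}\{T_ju\mid(u,\theta)\in S,\ 1\le j\le s\}$. Inside $W=U\oplus K$ we have
$$\mathfrak aI=\begin{cases}TS\oplus0&\text{if }u_0=\theta=0\text{ on }S,\\ TS\oplus K&\text{else,}\end{cases}\qquad \mathfrak bI=\begin{cases}TS\oplus0&\text{if }\theta=0\text{ on }S,\\ (TS+K\varepsilon)\oplus0&\text{else.}\end{cases}$$

If $u$ satisfies (5.1), then $S=K(u,0)$ and $S'=K(u,1)$ give (5.2).

Now assume (5.2). The equality gives $TS=TS'$. The inequality then forces $\varepsilon\notin TS$, and it forces $\theta$ to vanish on exactly one of $S$ and $S'$, say on $S$. Thus $\mathfrak aI=\mathfrak aI'=TS\oplus K$, so $S$ contains a vector $(u,0)$ with $u_0=1$. This $u$ satisfies (5.1). ∎

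Recognition in RST is therefore coNP-complete when $K$ is finite. It is undecidable for $K=\mathbb F_q(t)$ with $q$ odd, because $\mathrm{H10}(\mathbb F_q(t))$ is undecidable by Pheidas [12]. The undecidability of $\mathrm{H10}(\mathbb Q)$, stated in the recent preprint [11], gives the same conclusion for $K=\mathbb Q$.

## 6. Examples

Continuous t-norms and frames are among the basic examples in [3]. In this section we show that each family contains a member on which the two recognition problems are far apart.

**Theorem 6.1.** *There is a continuous t-norm such that $*$ and $\to$ map rationals to rationals and are computable on them in polynomial time, and such that, for finite contexts with rational entries:*

1. *reducts in FCA are recognizable in polynomial time;*
2. *reducts in RST are undecidable, even for one object and two properties.*

*Proof.* Let $M_1,M_2,\dots$ be a standard enumeration of Turing machines, run on the empty input. Put $\theta_m=2^{-T}$ if $M_m$ halts at step $T\ge1$, and $\theta_m=0$ if it never halts. On $I_m=(2^{-m},2^{1-m}]$ we use the coordinate
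$$s_m(v)=\frac{2^{1-m}-v}{v-2^{-m}},$$
a decreasing bijection onto $[0,\infty)$. Let $e_m\in I_m$ be the point with coordinate $\theta_m$. The map
$$h_m(s)=\min\{s,\ 2(s-\theta_m)\}$$
is an increasing bijection $[\theta_m,\infty)\to[0,\infty)$, and it is the identity on $[2\theta_m,\infty)$. So $h_ms_m$ is the additive generator of a strict t-norm on $[2^{-m},e_m]$. Let $*$ be the ordinal sum of these t-norms, which is continuous [7].

*Computing the operations.* Let $v\ge v'$ be rationals. Unless both lie in the interior of one $I_m$, we have $v*v'=v'$, and $v\to v'=v'$ when $v>v'$.

Otherwise, let $0<s\le s'$ be their coordinates, and let $\eta$ be the least positive number among $s$ and $s'-s$. Run $M_m$ for $T_0$ steps, where $T_0\ge1$ is least with $2^{-T_0}\le\eta$. Both $m$ and $T_0$ are polynomially bounded in the length of the input.

If the machine halts, we know $\theta_m$, and the operations reduce to rational arithmetic. If it does not, then $2\theta_m\le\eta$. In that case $v*v'$ has coordinate $s+s'$, and $v\to v'$ has coordinate $s'-s$ when $v>v'$.

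So both operations take polynomial time. Since implications are nested only twice in (3.1), statement (1) follows.

*Undecidability.* Take the one-object context with entries $a=3\cdot2^{-m-1}$ and $b=2^{1-m}$, and remove the second property. Note that $s_m(a)=1>\theta_m$, and that $b*v=b\wedge v$ for all $v$.

If $M_m$ never halts, then $e_m=b$, and $a*(-)$ is strictly increasing on $[0,b]$. Since $a*v=a*(b*v)$, the value $a*v$ determines $b*v$. By Proposition 4.1 we have a reduct.

If $M_m$ halts, then $a<e_m<b$. Thus $a*e_m=a=a*b$, while $b*e_m=e_m\ne b=b*b$. So we do not have a reduct. ∎

By Proposition 4.2, finite contexts over frames cause no such difficulty. Countable ones do. For countable $X$ and $Y$, let $\operatorname{Red}_{\rm FCA}(\varphi)$ and $\operatorname{Red}_{\rm RST}(\varphi)$ be the sets of reducts, regarded as subsets of the compact metrizable space $2^X\times2^Y$.

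**Proposition 6.2.** *Let $\varphi$ be a countable $L$-context. If $L$ has a countable join-dense subset, then $\operatorname{Red}_{\rm FCA}(\varphi)$ is a $G_\delta$ set. If $L$ also has a countable meet-dense subset, then so is $\operatorname{Red}_{\rm RST}(\varphi)$.*

*Proof.* Let $J$ be countable and join-dense, and fix $t,t_z\in L$. We have $\bigwedge_{z\in Y'}t_z\le t$ exactly when, for each $j\in J$ with $j\not\le t$, some $z\in Y'$ satisfies $j\not\le t_z$. This is a $G_\delta$ condition on $Y'$. Dually, a countable meet-dense subset makes $t\le\bigvee_{w\in X'}t_w$ a $G_\delta$ condition on $X'$.

The values $\alpha$, $\beta$ and $\gamma_d$ do not depend on $X'$ or $Y'$. So Propositions 3.1 and 4.1 describe both sets by countably many conditions of these two forms. ∎

**Theorem 6.3.** *Let $L$ be the frame of open subsets of a Polish space $S$. Then $\operatorname{Red}_{\rm FCA}(\varphi)$ is $G_\delta$ for every countable $L$-context, and the following statements are equivalent:*

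*(i) $S$ is countable.*

*(ii) $\operatorname{Red}_{\rm RST}(\varphi)$ is $G_\delta$ for every countable $L$-context.*

*(iii) $\operatorname{Red}_{\rm RST}(\varphi)$ is Borel for every countable $L$-context with two objects.*

*If $S$ is uncountable, then $\operatorname{Red}_{\rm RST}(\varphi)$ is complete coanalytic for some countable context with two objects.*

*Proof.* A countable base is join-dense in $L$, and the sets $S\setminus\{p\}$ are meet-dense. So Proposition 6.2 gives the first assertion and (i)$\implies$(ii). The implication (ii)$\implies$(iii) is trivial. As complete coanalytic sets are not Borel, it remains to prove the last assertion.

For $d=S\setminus\{p\}$, inequality (4.1) says the following: if $p\in\varphi(x,y)$, then some $z\in Y'$ satisfies
$$p\in\varphi(x,z)\quad\text{and}\quad\forall w\in X\ \big(p\in\varphi(w,z)\implies p\in\varphi(w,y)\big).$$
This is a Borel condition on $(p,Y')$. The inclusion (4.2), read at a point $p$, is a Borel condition on $(p,X')$. Quantifying over all $p$ shows that $\operatorname{Red}_{\rm RST}(\varphi)$ is always coanalytic.

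We use two classical facts [6]. Every uncountable Polish space contains a $G_\delta$ subspace homeomorphic to $\mathbb N^{\mathbb N}$, and the well-founded trees on $\mathbb N$ form a complete coanalytic set.

Identify $\mathbb N^{\mathbb N}$ with $G=\bigcap_kG_k$, where each $G_k$ is open in $S$. For a finite sequence $s$, choose an open set $V_s$ such that $V_s\cap G$ consists of the sequences not extending $s$. Let $Y$ be the indexed family consisting of $\varnothing$, $S$, all $G_k$ and all $V_s$. Let $X=\{0,1\}$, and put
$$\varphi(0,U)=S,\qquad\varphi(1,U)=U\qquad(U\in Y).$$
Then $\varphi^\exists(\mu)(U)=\mu(0)\cup(\mu(1)\cap U)$.

Suppose that $S\in Y'$. We claim that $(X,Y')$ is a reduct if, and only if, the set-theoretic intersection $\bigcap Y'$ is empty.

If it is empty, then the intersection of the values of $\varphi^\exists(\mu)$ on $Y'$ is $\mu(0)$. The value at $S$ is $\mu(0)\cup\mu(1)$. These two sets determine all values of $\varphi^\exists(\mu)$, so Proposition 4.1(iii) holds.

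If $p\in\bigcap Y'$, take $\mu=(S\setminus\{p\},S)$ and $\mu'=(S,S)$. Their images under $\varphi^\exists$ agree on $Y'$ and differ at $\varnothing$. This proves the claim.

For a tree $T$ on $\mathbb N$, let $Y'_T$ consist of $S$, all $G_k$, and the $V_s$ with $s\notin T$. The map $T\mapsto(X,Y'_T)$ is continuous, and $\bigcap Y'_T$ is the set of infinite branches of $T$. Hence $(X,Y'_T)$ is a reduct exactly when $T$ is well-founded. ∎

**Remark 6.4.** Without the law of double negation, [3, Theorem 5.2] excludes negation as a translation between the two theories. For the lattices above, much more is excluded, even if the objects and properties may be changed.

- Over the t-norm of Theorem 6.1, no algorithm converts finite rational instances in RST into finite rational instances in FCA with the same answer.
- For the context $\varphi$ of Theorem 6.3, $\operatorname{Red}_{\rm RST}(\varphi)$ is not the preimage of $\operatorname{Red}_{\rm FCA}(\psi)$ under any Borel map. Here $\psi$ may be any countable context over any complete residuated lattice with a countable join-dense subset.

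## 7. Conclusions and future work

The two recognition algorithms of [3] have the same form and the same exponential cost, but their optimal replacements differ. In FCA, cubically many operations suffice over every $L$, and for large finite chains this is best possible in the worst case. In RST, polynomially many operations suffice under double negation and over frames, whereas in general the dependence on $L$ cannot be removed.

Two questions remain open.

- When meets, joins and comparisons are counted too, and $N\ge n^2$, our bounds for general reducts in RST are $\Omega(n^2N)$ and $O(n^3N)$. What is the correct order?
- For which varieties of residuated lattices do finitely many terms in the entries suffice as test values in (4.1)? Heyting algebras and involutive residuated lattices have this property, while Example 1.1 shows that BL-algebras do not.
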